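\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\I}{\mathcal I}
\newcommand{\D}{\mathcal D}
\newcommand{\Conv}{\mathbf{Conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{The Price of Biases: The Exact Approximation Ratio\\ of the Wedge Product Lasso for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pilanci approximated the training of two-layer ReLU networks with weight decay by a Lasso over wedge products of training samples. For $n$ Gaussian samples in $\R^d$, the stated approximation ratio is $1+O((d/n)^{1/4})$, with or without biases. We determine the ratio for neurons with biases and find that it does not tend to one. It converges to $\sqrt2$ throughout the range $d\ll n\le e^{o(d)}$. For $n=e^{\gamma d}$ it converges to an explicit function of $\gamma$, which exceeds one for every $\gamma$. Reaching a ratio of $1+\epsilon$ takes $\exp\big((\frac18+o(1))\,d\,\epsilon^{-1}\log\frac1\epsilon\big)$ samples. We also analyze two remedies. An unpenalized skip connection closes the gap, but no faster than logarithmically. A modest enlargement of the dictionary closes it at a polynomial rate.
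\end{abstract}

\section{Introduction}

On one-dimensional data, some optimal ReLU network has all of its breakpoints at training samples. Pilanci \cite{P} proposed an analogue in $\R^d$, in which each neuron measures the oriented distance to a hyperplane through $d$ samples. Such a neuron is a wedge product of data vectors, and training becomes a finite Lasso problem. Under weight decay this description is approximate, so its value depends on the approximation ratio. In this paper we compute that ratio exactly for high-dimensional Gaussian data, identify the neurons responsible for it, and show how to remove it.

\subsection{Prior work}

The cost of representing a function by a two-layer network was characterized in one dimension in \cite{SESS} and in higher dimensions in \cite{OWSS}. Both works observe that the linear part of a function plays a special role. The effect of penalizing biases in one dimension was studied in \cite{BF}. Exact finite convex programs were introduced in \cite{PE}, and approximation guarantees for randomly sampled activation patterns were given in \cite{KP}.

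The wedge product Lasso is due to \cite{P}. Theorem 5 of that paper bounds its ratio by $1/(1-\epsilon)$ when the data is $\epsilon$-dispersed, or \emph{locally} $\epsilon$-dispersed if biases are present. Lemma 10 there asserts that $n\gtrsim\epsilon^{-4}d$ Gaussian samples have both properties. Later work developed sampling algorithms \cite{WKCSP} and deep $\ell_1$-regularized analogues \cite{ZP}. We know of no earlier lower bound on the ratio. Our results agree with the conditional theorem of \cite{P}. They show that the local part of its Lemma 10 is false, and that the resulting Gaussian guarantee is false as well.

Our analysis is related to the geometry of random polytopes. Facets of high-dimensional Gaussian polytopes were counted in \cite{BLR}. Facet heights for points on a sphere were determined in \cite{BO}, where our scale $\sqrt{2\log(n/d)}$ already appears. The quantity we need is different: it is the largest radius of an intersection of two hulls generated by disjoint parts of one sample.

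\subsection{Summary of results}

\noindent\textbf{A gap of $\sqrt2$.}
A short deterministic argument shows that every high-dimensional dataset with nearly equal pairwise distances loses a factor of nearly $\sqrt2$, already on linear labels (Theorem \ref{thm:any}).

\smallskip\noindent\textbf{The exact Gaussian limit.}
Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds for every limiting value of $(\log n)/d$. The mechanism is that hyperplanes through $d$ samples stay within distance about $\sqrt{2\log(n/d)}$ of the origin, while individual samples lie farther out. Neurons with smaller bias can be reproduced at almost no extra cost. A neuron with larger bias is split into two, and we compute the worst cost of this splitting.

\smallskip\noindent\textbf{Two remedies.}
With an unpenalized skip connection the ratio tends to one, but it stays above $1+c/\log(n/d)$ for polynomial sample sizes (Theorem \ref{thm:skip}). Using the samples both as points and as directions restores a polynomial rate (Theorem \ref{thm:aug}).

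\subsection{Notation}

The matrix $X\in\R^{n\times d}$ has rows $x_i^T$, and $X_S$ is the submatrix with rows in $S\subseteq[n]$. We write $\|\cdot\|$ for the Euclidean norm or the operator norm, $\mathcal B$ for the unit ball, $P_E$ for the orthogonal projection onto $E$, and $\Phi$ for the standard normal distribution function. An event holds w.h.p.\ if its probability tends to one.

\section{Setting and Methodology}

\subsection{Preliminaries}

Let $d\ge2$, and suppose that the samples are distinct and affinely span $\R^d$. For a nonnegative convex loss $\ell$ and unrestricted width, the training problem is
\[
p^*=\inf\ \ell\Big(\sum_j a_j(Xw_j+1b_j)_++1b_0,\ y\Big)+\frac\lambda2\sum_j\big(\|w_j\|^2+a_j^2\big).
\]

\subsection{Wedge neurons}

A pair $(w,b)$ with $\|w\|=1$ is a \emph{wedge neuron} if the hyperplane $x^Tw+b=0$ contains $d$ affinely independent samples $u_1,\dots,u_d$. Its output is
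\[
(x^Tw+b)_+=\frac{\big(\pm(x-u_d)\wedge(u_1-u_d)\wedge\dots\wedge(u_{d-1}-u_d)\big)_+}{\|(u_1-u_d)\wedge\dots\wedge(u_{d-1}-u_d)\|}.
\]
Let the columns of $K$ be the outputs of all wedge neurons on the data. The wedge product Lasso is
\[
\hat p=\min_{z,b_0}\ \ell(Kz+1b_0,y)+\lambda\|z\|_1 .
\]
We allow both orientations and a free intercept, which can only help the Lasso. The factor $\frac12$ in $p^*$ puts the two penalties on the same scale.

\begin{definition}
Let $\|y\|_\NN$ be the infimum of $\sum_j|a_j|$ over all representations $y=\sum_ja_j(Xw_j+1b_j)_++1b_0$ with $\|w_j\|=1$. Let $\|y\|_\wedge$ be the same infimum over wedge neurons. The \emph{approximation ratio} is
\[
\rho(X)=\sup_{y\text{ nonconstant}}\ \|y\|_\wedge\,/\,\|y\|_\NN .
\]
\end{definition}

Both quantities are finite seminorms (see Lemma \ref{lem:cone}). After rescaling neurons, $p^*=\inf_f\ell(f,y)+\lambda\|f\|_\NN$, and similarly for $\hat p$. Therefore
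\[
p^*\le\hat p\le\rho(X)\,p^*.
\]
For the squared loss, $\hat p/p^*\to\|y\|_\wedge/\|y\|_\NN$ as $\lambda\to0$. Thus $\rho(X)$ is the best constant valid for all labels and all $\lambda$, which is the constant bounded in \cite{P}.

\subsection{Convex duality}

For $v\in\R^n$, put $L_v(w,b)=v^T(Xw+1b)_+$. Linear programming duality gives
\begin{equation}\label{eq:dual}
\|y\|_\wedge=\max\big\{v^Ty:\ 1^Tv=0,\ |L_v(w,b)|\le1\text{ for all wedge neurons}\big\}.
\end{equation}
Our lower bounds construct vectors $v$. Our upper bound controls $L_v$ on all neurons, given its values on wedge neurons.

\section{Theoretical Results}

All proofs are in the Appendix.

\subsection{Arbitrary data}

\begin{theorem}\label{thm:any}
Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest distances between two samples. There are linear labels $y=Xw$ for which
\[
\rho(X)\ \ge\ \frac{\|y\|_\wedge}{\|y\|_\NN}\ \ge\ \Big(1-\frac{d-1}{2d}\,\frac{\Delta_{\min}^2}{\Delta_{\max}^2}\Big)^{-1/2}.
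\]
\end{theorem}

Following \cite{P}, let $\D(X)$ be the supremum of $\|w-w'\|$ over unit vectors with $\mathrm{sign}(Xw)=\mathrm{sign}(Xw')$. The data is locally $\epsilon$-dispersed if $\D(X-1x_j^T)\le\epsilon$ for every $j$. This condition requires exponentially many samples, whatever their distribution.

\begin{proposition}\label{prop:local}
A locally $\epsilon$-dispersed dataset with $\epsilon<1$ has $n\ge2\epsilon^{1-d}$.
\end{proposition}

\begin{remark}
The proof of \cite[Lemma 10]{P} treats the differences $x_i-x_j$ as independent centered vectors, although they share the term $x_j$.
\end{remark}

\subsection{Gaussian data}

From now on the samples are independent $\mathcal N(0,I_d)$ vectors, and
\begin{equation}\label{eq:regime}
d\to\infty,\qquad n/d\to\infty,\qquad (\log n)/d\to\gamma\in[0,\infty).
\end{equation}
Put $\theta_0=\pi/4$. For $\gamma>0$, define
\begin{equation}\label{eq:theta}
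\theta_\gamma=\max\Big\{\arctan\frac t{\sqrt{2\gamma}}-\frac12\arcsin\frac{e^{t^2-1}}{2\gamma+t^2}\ :\ t\ge1,\ e^{t^2-1}\le2\gamma+t^2\Big\}.
\end{equation}

\begin{theorem}[Exact approximation ratio]\label{thm:main}
Under \eqref{eq:regime}, $\rho(X)\to\sec\theta_\gamma$ in probability, and linear labels attain the limit. In particular, $\rho(X)\to\sqrt2$ whenever $n/d\to\infty$ and $\log n=o(d)$.
\end{theorem}

\begin{remark}
Evaluating \eqref{eq:theta} gives the following values. Even $e^{10d}$ samples leave a gap of about three percent.
\[
\begin{array}{c|cccccc}
\gamma&0&0.01&0.1&1&10&100\\\hline
\sec\theta_\gamma&1.414&1.359&1.266&1.121&1.031&1.005
\end{array}
\]
\end{remark}

\begin{corollary}[Sample complexity]\label{cor:sample}
For all $\gamma>0$ we have $\theta_\gamma\ge\frac12\arctan(1/\sqrt{2\gamma})$. As $\gamma\to\infty$,
\[
\sec\theta_\gamma-1=(1+o(1))\frac{\log\gamma}{8\gamma}.
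\]
Hence, as $\epsilon\to0$, the limiting ratio reaches $1+\epsilon$ at $\gamma=(1+o(1))\frac1{8\epsilon}\log\frac1\epsilon$.
\end{corollary}

\subsection{Networks with a skip connection}

Add an unpenalized term $Xw_0$ to both the network and the Lasso. Let $\rho_{\rm skip}(X)$ be the resulting ratio, taken over labels that are not affine.

\begin{theorem}\label{thm:skip}
Under \eqref{eq:regime}, $\rho_{\rm skip}(X)\to1$ in probability. If also $(\log n)^3=o(d)$, then w.h.p.\ $\rho_{\rm skip}(X)\ge1+c/\log(n/d)$ for an absolute constant $c>0$.
\end{theorem}

\begin{remark}
The proof shows that every unit neuron with $b\le0$ has wedge cost at most $1+o(1)$, even without the skip connection. Together with Lemma \ref{lem:cheap}, this attributes the gap in Theorem \ref{thm:main} to neurons with large positive bias. The labels in the lower bound are the indicator of a single sample.
\end{remark}

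\subsection{An enlarged dictionary}

In $\R^{d+1}$, a wedge neuron is the Hodge dual of a wedge product of $d$ of the vectors $(x_i,1)$. We now allow the factors $(x_i,0)$ as well, and again normalize by $\|w\|=1$. The resulting hyperplanes pass through some samples and are parallel to others. The dictionary grows from $2\binom nd$ to at most $2\binom{2n}d$ columns. Let $\rho_{\rm aug}(X)$ be its ratio, with no skip connection.

\begin{theorem}\label{thm:aug}
Every dataset with $\D(X)<\sqrt2$ satisfies $\rho_{\rm aug}(X)\le(1-\D(X)^2/2)^{-1}$. Under \eqref{eq:regime}, w.h.p.
\[
\rho_{\rm aug}(X)\le1+O\big((d/n)^2\log^2(n/d)\big).
\]
\end{theorem}

\section{Discussion}

\noindent\textbf{Scope.}
The ratio $\rho$ is a worst case over labels and regularization strengths. It does not measure test error. Our results do not concern the exact $\ell_1$ formulations or the bias-free guarantee of \cite{P}. Theorem \ref{thm:main} also has a positive side: with biases, the original dictionary is a $(\sqrt2+o(1))$-approximation as soon as $n/d\to\infty$, long before local dispersion can hold.

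\smallskip\noindent\textbf{Open questions.}
We have no upper bound matching the rate in Theorem \ref{thm:skip}. The limit of $\rho(X)$ for bounded $n/d$ is also open.

\appendix
\section{Appendix: Mathematical Proofs}

For Gaussian data we write
\[
\tau=\sqrt{2\log(n/d)},\qquad \kappa=2\gamma=\lim\tau^2/d,\qquad r=(1+\eta)\tau,\qquad M=72\eta^{-2}+\kappa+1.
\]
Here $\eta\in(0,\frac12)$ is fixed and is sent to zero last. Note that $\tau\to\infty$.

\subsection{Proofs of Theorem \ref{thm:any} and Proposition \ref{prop:local}}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let a hyperplane $H$ contain samples $u_1,\dots,u_d$. Let $x$ be any sample and let $x'$ be its projection onto $H$. Then
\[
\Delta_{\max}^2-\mathbf{dist}(x,H)^2\ge\frac1d\sum_k\|x'-u_k\|^2\ge\frac1{d^2}\sum_{k<l}\|u_k-u_l\|^2\ge\frac{d-1}{2d}\Delta_{\min}^2 .
\]
So every entry of $K$ lies in $[0,h]$, where $h^2=\Delta_{\max}^2-\frac{d-1}{2d}\Delta_{\min}^2$. Suppose $\|x_1-x_2\|=\Delta_{\max}$, and take $y=X(x_1-x_2)/\Delta_{\max}$. One neuron with a large bias shows that $\|y\|_\NN\le1$. Since $y_1-y_2=\Delta_{\max}$, we have $\|y\|_\wedge\ge\Delta_{\max}/h$.
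\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
The $n$ sets $\{w:\|w\|=1,\ (x_i-x_j)^Tw<0\ \forall i\ne j\}$ cover the sphere up to a null set. Each has diameter at most $\epsilon$, so it lies in a cap of angular radius $\alpha<\pi/2$ with $\sin\alpha\le\epsilon$. Such a cap has normalized measure at most $\frac12\sin^{d-1}\alpha$.
\end{proof}

\subsection{Neurons with small bias}

The first lemma is the extreme ray argument of \cite{P}.

\begin{lemma}\label{lem:cone}
Every $(w,b)$ equals $\sum_ka_k(w_k,b_k)$, where $a_k>0$, the $(w_k,b_k)$ are wedge neurons, and each $x_i^Tw_k+b_k$ is zero or has the sign of $x_i^Tw+b$. Consequently $\|(Xw+1b)_+\|_\wedge\le\sum_ka_k$.
\end{lemma}

\begin{proof}
The sign conditions define a polyhedral cone on which the output of a neuron is linear. The cone is pointed because the vectors $(x_i,1)$ span $\R^{d+1}$. It is generated by its extreme rays, each of which is orthogonal to $d$ linearly independent vectors $(x_i,1)$.
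\end{proof}

\begin{lemma}\label{lem:op}
For any $n\ge d$, with probability at least $1-e^{-d}$, every $S\subseteq[n]$ satisfies
\[
\|X_S\|\le(\tau+3)\sqrt{|S|}+3\sqrt d.
\]
On this event every wedge neuron has $|b|\le\tau+6$. If $\eta\tau\ge6$, then for each unit vector $\omega$ at most $36d/(\eta\tau)^2$ samples satisfy $|x_i^T\omega|\ge r$.
\end{lemma}

\begin{proof}
For $|S|=m$ we have $\mathbb P(\|X_S\|>\sqrt d+\sqrt m+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Also,
\begin{equation}\label{eq:count}
\log\tbinom nm\le m\tau^2/2+m\log(ed/m)\le m\tau^2/2+d.
\end{equation}
Take $t^2=m\tau^2+2m+4d$ and sum over $S$. The other claims follow from $|b|\sqrt d\le\|X_S\|$ and $r\sqrt{|S|}\le\|X_S\|$, applied to the corresponding sets $S$.
\end{proof}

We use the relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}. Let $\mu_n$ be the empirical measure of $n$ independent samples from $\mu$, and consider a class of sets with growth function $\mathcal S$. With probability at least $1-2\delta$, every set $A$ in the class satisfies
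\[
|\mu_n(A)-\mu(A)|^2\le4\max\{\mu_n(A),\mu(A)\}\,\frac{\log\mathcal S(2n)+\log(4/\delta)}n .
\]
For intersections of two halfspaces, $\log\mathcal S(2n)=O(d\tau^2)$. Thus, w.h.p., all such sets satisfy
\begin{equation}\label{eq:vc}
\big|\sqrt{\mu_n(A)}-\sqrt{\mu(A)}\big|\le\xi,\qquad\text{where }\xi^2=O(\tau^2e^{-\tau^2/2}).
\end{equation}

\begin{lemma}\label{lem:cheap}
W.h.p., for all $(w,b)$,
\[
\|(Xw+1b)_+\|_\wedge\le\frac{1+\eta}{1-\eta}\,\max\{\|w\|,\ |b|/r\}.
\]
\end{lemma}

\begin{proof}
We may assume $\|w\|=1$. Decompose $(w,b)$ by Lemma \ref{lem:cone}. Choose $T=T(\eta)$ so that $\Phi(-(1-\eta)s)\ge4\Phi(-s)$ for all $s\ge T$.

Suppose $b\ge T$, and put $s=\min\{b,\tau\}$. A sample with $x_i^Tw_k+b_k<0$ also has $x_i^Tw+b<0$. So \eqref{eq:vc} gives
\[
\sqrt{\Phi(-b_k)}\le\sqrt{\Phi(-s)}+2\xi.
\]
If $b_k<(1-\eta)s$, then $\Phi(-b_k)\ge\max\{4\Phi(-s),25\xi^2\}$ for large $\tau$, which contradicts this inequality. Hence $b=\sum_k a_kb_k\ge(1-\eta)s\sum_k a_k$, and the claim follows. For $b\le-T$, negate all the pairs.

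Suppose $|b|\le T$. The set where $x^Tw+b$ and $x^Tw_k+b_k$ have strictly opposite signs contains no sample. Its Gaussian measure is therefore at most $2\xi^2=o(1)$. This measure depends only on $(b,b_k,\angle(w,w_k))$. It is continuous on the compact set $[-T,T]\times[-\infty,\infty]\times[0,\pi]$, and is positive when the angle is positive. So eventually $w^Tw_k\ge1-\eta$, uniformly in the neuron. Then $1=\sum_k a_kw^Tw_k\ge(1-\eta)\sum_k a_k$.
\end{proof}

\subsection{A volume inequality for Gaussian samples}

For a positive definite $q\times q$ matrix $G$, let $\I(G)=\operatorname{tr}G-q-\log\det G\ge0$. Put $\I=\infty$ on other symmetric matrices.

\begin{lemma}\label{lem:vol}
Fix $\delta>0$. W.h.p., the following hold for every $S$ with $|S|\tau^2\le Md$.
\begin{enumerate}
\item[(i)] If $U$ has $q\le4$ orthonormal columns supported on $S$, then $\I(U^TXX^TU/d)\le|S|\tau^2/d+\delta$.
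\item[(ii)] Let $\pi_1,\dots,\pi_k$, with $k\le2$, be orthonormal and supported on $S$. The vectors $g_j=X^T\pi_j$ are linearly independent, and their span $E$ satisfies
\[
\frac1d\sum_{i\in S}\big(\|P_Ex_i\|^2-\tau^2\big)\le k+\log\frac{\|g_1\wedge\dots\wedge g_k\|^2}{d^k}+\delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We follow the net argument for restricted isometries \cite{BDDW}, keeping the exact rate. For fixed $U$, the matrix $G_U=U^TXX^TU/d$ is an average of $d$ independent copies of $\zeta\zeta^T$, where $\zeta\sim\mathcal N(0,I_q)$. By Cram\'er's theorem \cite[Corollary 6.1.6]{DZ}, it satisfies a large deviation principle with rate function $\I/2$. Thus
\[
\mathbb P(\I(G_U)\ge a)\le e^{-da/2+o(d)}.
\]
By monotonicity in $a$, this is uniform over $a\in[0,M+\delta]$.

For each $S$, take an $\epsilon$-net of the frames $U$ in the Frobenius norm, of size at most $(5/\epsilon)^{4|S|}$. We have $m=|S|\le Md/\tau^2=o(d)$. By the first inequality in \eqref{eq:count}, there are at most $e^{m\tau^2/2+o(d)}$ net points for each $m$. A union bound proves (i) on the nets, with $\delta/2$ in place of $\delta$.

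By Lemma \ref{lem:op}, $\|X_S\|^2/d=O_M(1)$, so passing to a net point changes $G_U$ by $O_M(\epsilon)$. The set $\{\I\le M+\delta\}$ is a compact set of positive definite matrices, and $\I$ is uniformly continuous near it. A small enough fixed $\epsilon$ gives (i).

(ii) Independence follows from (i). Extend $\pi_1,\dots,\pi_k$ to an orthonormal basis $U$ of the span of these vectors and $\{X_Se:e\in E\}\subseteq\R^S$. It has $q\le4$ columns. Put $A=X^TU$, and let $N$ consist of the last $q-k$ columns of $P_{E^\perp}A$. Then
\[
\operatorname{tr}A^TA=\sum_{i\in S}\|P_Ex_i\|^2+\operatorname{tr}N^TN,\qquad
\det A^TA=\|g_1\wedge\dots\wedge g_k\|^2\det N^TN .
\]
Substitute into (i) and discard the term $\I(N^TN/d)\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bound}

For $J\subseteq[n]$, define
\[
\mathcal C_J=\Conv\big(r\mathcal B\cup\{\pm x_i:i\in J\}\big),\qquad
\Lambda=\frac1r\max_J\ \max\{\|u\|:u\in\mathcal C_J\cap\mathcal C_{J^c}\}.
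\]

\begin{lemma}[Splitting a neuron]\label{lem:split}
On the event of Lemma \ref{lem:cheap}, $\rho(X)\le\frac{1+\eta}{1-\eta}\Lambda$.
\end{lemma}

\begin{proof}
Let $v$ be feasible in \eqref{eq:dual}, and multiply it by $\frac{1-\eta}{1+\eta}$. Then $|L_v(w,b)|\le\max\{\|w\|,|b|/r\}$ for all $(w,b)$. Since $-v$ has the same property, it suffices to show that $L_v(w,b)\le\Lambda$ when $\|w\|=1$. This is immediate if $s=|b|\le\Lambda r$, so assume $s>\Lambda r$.

Let $J=\{i:v_i>0\}$. The support function of $\mathcal C_J\cap\mathcal C_{J^c}$ is the infimal convolution of the two support functions, and the infimum is attained \cite[Corollary 16.4.1]{Rock}. So we can write $w=w_1+w_2$ and find $s_j\ge r\|w_j\|$ with $s_1+s_2\le\Lambda r<s$ such that, for $\alpha_i=x_i^Tw_1$ and $\beta_i=x_i^Tw_2$,
\[
|\alpha_i|\le s_1\quad(i\notin J),\qquad|\beta_i|\le s_2\quad(i\in J).
\]

If $b=-s$, then $(\alpha_i+\beta_i-s)_+\le(\alpha_i-s_1)_+$ on $J$. Off $J$ the right side is zero, so the reverse inequality holds. Hence $L_v(w,-s)\le L_v(w_1,-s_1)\le s_1/r\le\Lambda$.

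If $b=s$, consider $\max\{\alpha_i,-s_1\}+\min\{\beta_i,s_2\}$. On $J$ it equals $\max\{\alpha_i+\beta_i,\beta_i-s_1\}$, which is at least $\max\{\alpha_i+\beta_i,-s\}$. Off $J$ it is at most $\alpha_i+\beta_i\le\max\{\alpha_i+\beta_i,-s\}$. Multiply by $v_i$, sum, and use $1^Tv=0$:
\[
L_v(w,s)\le L_v(w_1,s_1)-L_v(-w_2,s_2)\le(s_1+s_2)/r\le\Lambda.\qedhere
\]
\end{proof}

For $\kappa>0$ and $\varphi\in(0,\pi/2)$, define
\[
F(\varphi)=\sin\varphi\ \min\big\{e^{(s^2-1)/2}/s:\ s\ge\sqrt\kappa\tan\varphi\big\}.
\]
With $t=\sqrt\kappa\tan\varphi$, this equals $\sin\varphi$ if $t\le1$, and $e^{(t^2-1)/2}/\sqrt{\kappa+t^2}$ if $t\ge1$.

\begin{lemma}\label{lem:trig}
Let $\gamma>0$. Then $\frac12\arctan(1/\sqrt\kappa)\le\theta_\gamma<\pi/4$. If $F(\varphi_1),F(\varphi_2)\le1$, then
\[
\varphi_1+\varphi_2-\arcsin\big(F(\varphi_1)F(\varphi_2)\big)\le2\theta_\gamma .
\]
\end{lemma}

\begin{proof}
Taking $t=1$ in \eqref{eq:theta} gives $\theta_\gamma\ge\varphi-\frac12\arcsin(\sin^2\varphi)\ge\varphi/2$, where $\varphi=\arctan(1/\sqrt\kappa)$.

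For $B\in[0,1]$, the function $\varphi-\arcsin(B\sin\varphi)$ is nondecreasing. So we may increase each $\varphi_j$ until $t_j=\sqrt\kappa\tan\varphi_j\ge1$. Call the left side of the claimed inequality $2\theta$, and assume $\theta>0$. Expanding $\sin(\varphi_1+\varphi_2-2\theta)=F(\varphi_1)F(\varphi_2)$ gives
\[
\sqrt\kappa\,(t_1+t_2)\cos2\theta+(t_1t_2-\kappa)\sin2\theta=e^{t^2-1},\qquad t^2=\tfrac12(t_1^2+t_2^2).
\]
Since $e^{t^2-1}\ge t^2\ge t_1t_2$, this forces $\cos2\theta>0$. Replacing $t_1$ and $t_2$ by $t$ therefore does not decrease the left side, and
\[
(\kappa+t^2)\sin\big(2\arctan(t/\sqrt\kappa)-2\theta\big)\ge e^{t^2-1}.
\]
Thus $t$ is feasible in \eqref{eq:theta} and $\theta\le\theta_\gamma$. Taking $t_1=t_2$ to be a maximizer in \eqref{eq:theta} shows that $\cos2\theta_\gamma>0$.
\end{proof}

We now bound $\Lambda$ on the events of Lemmas \ref{lem:op} and \ref{lem:vol}. Fix $J$, and call the two bodies $\mathcal C_1$ and $\mathcal C_2$. Let $u$ have the largest norm in their intersection. Write $\|u\|=r\sec\theta$, and assume $\theta>0$.

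\medskip\noindent\textbf{Step 1: reduction to a plane.}
Let $u_j$ be the point where the ray through $u$ leaves $\mathcal C_j$. The vector $u$ is an outer normal of $\mathcal C_1\cap\mathcal C_2$ at $u$. It is therefore a sum of outer normals of the two bodies at $u$ \cite[Corollary 23.8.1]{Rock}. If the $j$th summand is nonzero, then $u_j=u$, and we let $\omega_j$ be its direction. If it is zero, the other summand is $u$, and we let $\omega_j$ be any unit outer normal at $u_j$. In both cases a two-dimensional subspace $E$ contains $u,\omega_1,\omega_2$.

Write $u_j=(1-\alpha)c+\alpha p_j$, where $\|c\|\le r$ and $p_j$ is a convex combination, with positive weights, of signed samples generating $\mathcal C_j$. Here $\alpha>0$ because $\|u_j\|>r$. The supporting hyperplane $x^T\omega_j=h_j$ at $u_j$ has $h_j\ge r$ and contains these signed samples, so each index occurs with only one sign. If $\alpha<1$, the hyperplane also contains $c$, which forces $c=r\omega_j$. Hence $p_j\in E$.

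We have $u\in\Conv(r\mathcal B\cup\{p_j\})$. Write $\|p_j\|=r\sec\varphi_j$. The cap $\{\omega:u^T\omega>r\}$ of the unit sphere lies inside the cap $\{\omega:p_j^T\omega>r\}$, so $\angle(u,p_j)\le\varphi_j-\theta$. With $\psi=\angle(p_1,p_2)$, this gives
\begin{equation}\label{eq:angles}
2\theta\le\varphi_1+\varphi_2-\psi .
\end{equation}

\noindent\textbf{Step 2: the angle $\psi$ cannot be small.}
Let $S_j$ index the samples used in $p_j$, and let $1/k_j$ be the sum of their squared weights, so that $1\le k_j\le|S_j|$. The sets $S_1,S_2$ are disjoint. By Lemma \ref{lem:op}, their union $S$ satisfies $|S|\tau^2\le Md$. Apply the Cauchy--Schwarz inequality in the direction of $E$ orthogonal to $\omega_j$:
\[
\sum_{i\in S_j}\|P_Ex_i\|^2\ge|S_j|h_j^2+k_j(\|p_j\|^2-h_j^2)\ge|S_j|r^2+d\,t_j^2,
\qquad t_j^2:=\frac{k_jr^2}d\tan^2\varphi_j .
\]
The vectors $g_j=\sqrt{k_j}\,p_j$ have the form required in Lemma \ref{lem:vol}(ii). They therefore span $E$, and $\|g_j\|=\sqrt d\,t_j/\sin\varphi_j$. That lemma now reads
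\begin{equation}\label{eq:sin}
\sin\psi\ \ge\ \exp\Big(\frac{|S|(r^2-\tau^2)}{2d}-\frac\delta2\Big)\prod_{j=1}^2\frac{e^{(t_j^2-1)/2}}{t_j}\sin\varphi_j .
\end{equation}

\noindent\textbf{Step 3: the case $\gamma=0$.}
Since $e^{(t^2-1)/2}\ge t$, inequality \eqref{eq:sin} gives $\sin\psi\ge e^{-\delta/2}\sin\varphi_1\sin\varphi_2$. Also $\sin\varphi_1\sin\varphi_2\ge\sin(\varphi_1+\varphi_2-\pi/2)$. By \eqref{eq:angles} and the uniform continuity of $\arcsin$, $\theta$ is at most $\pi/4$ plus a term that vanishes with $\delta$.

\medskip\noindent\textbf{Step 4: the case $\gamma>0$.}
Take $\delta=\eta\kappa$. For large $d$ we have $r^2-\tau^2\ge\delta d$ and $r^2\ge\kappa d$. Then $t_j\ge\sqrt\kappa\tan\varphi_j$, and \eqref{eq:sin} gives $\sin\psi\ge F(\varphi_1)F(\varphi_2)$.

We check that $F(\varphi_j)\le1$. This is clear if $\sqrt\kappa\tan\varphi_j\le1$. Otherwise, put $s=r\tan\varphi_j/\sqrt d\ge\sqrt\kappa\tan\varphi_j>1$. Lemma \ref{lem:vol}(i) for single samples gives $\I(\|x_i\|^2/d)\le r^2/d$. Since $\sqrt d\le\|p_j\|\le\max_i\|x_i\|$ and $\I$ increases on $[1,\infty)$, the same bound holds for $p_j$. It says that $e^{s^2-1}\le\|p_j\|^2/d=s^2/\sin^2\varphi_j$, so $F(\varphi_j)\le1$. Lemma \ref{lem:trig} and \eqref{eq:angles} now give $\theta\le\theta_\gamma$.

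\medskip
These bounds hold for all $J$ simultaneously. Apply Lemma \ref{lem:split} and let $\delta,\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}: lower bound}

If $\gamma=0$, chi-squared concentration and a union bound over pairs give $\Delta_{\min}/\Delta_{\max}\to1$, and Theorem \ref{thm:any} applies. Suppose $\gamma>0$. Let $t$ be a maximizer in \eqref{eq:theta}, and put $\theta=\theta_\gamma\in(0,\pi/4)$ and $\varphi=\arctan(t/\sqrt\kappa)>\theta$.

\medskip\noindent\textbf{Step 1: a certificate in the plane.}
With $\omega(a)=(\cos a,\sin a)$, define $u=\sqrt\kappa\sec\theta\,\omega(0)$ and
\[
c_1=\sqrt\kappa\,\omega(-\theta),\quad c_2=\sqrt\kappa\,\omega(\theta),\quad
p_1=\sqrt{\kappa+t^2}\,\omega(\varphi-\theta),\quad p_2=\sqrt{\kappa+t^2}\,\omega(\theta-\varphi).
\]
Put $\alpha=\tan\theta/\tan\varphi\in(0,1)$ and $\beta=\frac12(1-\tan^2\theta)>0$. Writing $[z]$ for a unit mass at $z$, let
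\[
\nu=\alpha\big([p_1]-[c_1]\big)+\beta\big([c_1]-[-c_2]\big)+\alpha\big([-c_2]-[-p_2]\big).
\]
The three terms have first moments $A_1=u-c_1$, $A_0=c_1+c_2-u$ and $A_2=u-c_2$. These sum to $u$, and each has norm at most $\sqrt\kappa$. Moreover $A_0+A_1=c_2$ and $A_0+A_2=c_1$. We claim that
\begin{equation}\label{eq:cert}
\Big|\int(z^Tw+b)_+\,d\nu(z)\Big|\le\sqrt\kappa\qquad\text{whenever }\|w\|\le1,\ b\le\sqrt\kappa.
\end{equation}

The integral equals $\sum_j\sigma_jA_j^Tw$ for some $\sigma_j\in[0,1]$. If $A_2^Tw\le0$, it is at most $\max\{0,A_0^Tw,A_1^Tw,c_2^Tw\}\le\sqrt\kappa$. The case $A_1^Tw\le0$ is similar. If both are positive, then so is $A_0^Tw$, because $A_0$ and $A_1+A_2$ are positive multiples of $u$. The first two terms then contribute at most $c_2^Tw$, and the third contributes at most $(b-c_2^Tw)_+$. The total is at most $\max\{b,c_2^Tw\}\le\sqrt\kappa$. Finally, reflection in the vertical axis sends $\nu$ to $-\nu$, which proves \eqref{eq:cert}.

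\medskip\noindent\textbf{Step 2: finding the outer points in the sample.}
The Gram matrix $G_*$ of $p_1,-p_2$ has trace $2(\kappa+t^2)$ and determinant $e^{2(t^2-1)}$. Hence $\I(G_*)=4\gamma$. Fix a small $\epsilon>0$, and let $G=(1-\epsilon)G_*+\epsilon I_2$ have diagonal entries $a$ and correlation $\chi$. By convexity,
\[
\I(G)=2\I(a)-\log(1-\chi^2)<4\gamma .
\]

Split the sample into thirds. By Cram\'er's lower bound and binomial concentration, each of the first two thirds contains, w.h.p., at least $e^{d(\gamma-\I(a)/2-o(1))}$ samples with $|\|x\|^2/d-a|<\epsilon$. The exponent is positive. Given the norms, the directions are independent and uniform. The correlation of two directions has density proportional to $(1-s^2)^{(d-3)/2}$. It is thus within $\epsilon$ of $\chi$ with probability at least $(1-\chi^2)^{d/2}e^{-o(d)}$. These events are pairwise independent by rotation invariance. Among pairs with one selected sample from each of the two thirds, their expected number is at least $e^{d(2\gamma-\I(G)/2-o(1))}\to\infty$. By Chebyshev's inequality, one of them occurs w.h.p.

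Since $G_*$ is nonsingular, there is an isometric linear map $Q:\R^2\to\R^d$ for which these two samples lie within $O(\epsilon\sqrt d)$ of $\sqrt dQp_1$ and $-\sqrt dQp_2$. The map $Q$ depends only on the first two thirds. Implied constants here and below may depend on $\gamma$.

\medskip\noindent\textbf{Step 3: simulating the inner points.}
Let $c\in\{c_1,-c_2\}$ and $e=Qc/\sqrt\kappa$. The expected number of samples in the last third with $0\le x^Te-(1-\epsilon)\sqrt{\kappa d}\le1$ is $e^{d(\gamma-(1-\epsilon)^2\gamma+o(1))}$. So w.h.p.\ there are at least $d$ of them, and we take the first $d$. Their components orthogonal to $e$ are independent standard Gaussians, and w.h.p.\ form a matrix of norm at most $3\sqrt d$. For every unit $w$, the average of $|(x-\sqrt dQc)^Tw|$ over these samples is therefore at most $\epsilon\sqrt{\kappa d}+4$.

In $\nu$, replace the two outer masses by the samples from Step 2, and each inner mass by the uniform measure on its $d$ samples. This gives $v\in\R^n$ with $1^Tv=0$ and
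\[
L_v(w,b)=\sqrt d\int\big(z^TQ^Tw+b/\sqrt d\big)_+\,d\nu(z)+O(\epsilon\sqrt d)
\]
for all unit $w$ and all $b$. Wedge neurons have $|b|/\sqrt d\le\sqrt\kappa+o(1)$ by Lemma \ref{lem:op}. By \eqref{eq:cert}, they satisfy $|L_v|\le\sqrt d(\sqrt\kappa+O(\epsilon))$.

Take $w=Q\omega(0)$ and $y=Xw$, so that $\|y\|_\NN\le1$. Letting $b\to\infty$ gives $v^Ty\ge\sqrt d(\sqrt\kappa\sec\theta-O(\epsilon))$. By \eqref{eq:dual}, $\|y\|_\wedge\ge\sec\theta-O(\epsilon)$. \qed

\subsection{Proof of Corollary \ref{cor:sample}}

The first claim is in Lemma \ref{lem:trig}. Let $\kappa\to\infty$. Every feasible $t$ in \eqref{eq:theta} has $t^2=O(\log\kappa)$. A positive objective requires $e^{t^2-1}/(\kappa+t^2)\le2t/\sqrt\kappa$, so $t^2\le(\frac12+o(1))\log\kappa$ at a maximizer. Also $\theta_\gamma\le t/\sqrt\kappa$. Conversely, the choice $t^2=\frac12\log\kappa$ has objective $(1-o(1))t/\sqrt\kappa$. Hence $\theta_\gamma^2\sim\log\kappa/(2\kappa)$, and $\sec\theta_\gamma-1\sim\log\gamma/(8\gamma)$. The last claim follows by inverting this relation, since $\theta_\gamma$ is bounded away from zero for bounded $\gamma$. \qed

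\subsection{Proof of Theorem \ref{thm:skip}}

\noindent\textbf{Convergence to one.}
Because $(z)_+=(-z)_++z$, it suffices to bound $\|y\|_\wedge$ for $y=(Xw-1s)_+$ with $\|w\|=1$ and $s\ge0$. Let $(w',s')$ minimize the norm $\max\{\|w'\|,|s'|/r\}$ on the polyhedron $\{(Xw'-1s')_+=y\}$. Call the minimum $m$. By Lemma \ref{lem:cheap}, it is enough to bound $m$.

Suppose $m>1$. Then $s'=rm$, since otherwise a small step toward $(w,s)$ would lower the norm. Let $S=\{i:x_i^Tw'\ge s'\}$ index the tight constraints. By optimality, some subgradient of the norm at $(w',s')$ equals $\sum_{i\in S}\pi_i(x_i,-1)$. Pairing it with $(w',s')$ gives $m=\pi^Ty$. In particular $S\ne\emptyset$ and $w'\ne0$. With $\omega=w'/\|w'\|$, the subgradient is a convex combination of $(\omega,0)$ and $(0,1/r)$. Hence $X^T\pi\in[0,1]\,\omega$ and $1^T\pi\le0$.

The entries of $z=X_S\omega$ are at least $r$, so Lemma \ref{lem:vol} applies to $S$. For $\hat\pi=\pi/\|\pi\|$,
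\[
\|X^T\hat\pi\|=\hat\pi^Tz\le\|z-r1\|,\qquad\|z\|^2\ge|S|r^2+\|z-r1\|^2 .
\]
Part (ii) with $k=1$ gives $|S|(r^2-\tau^2)/d+\I(\|z-r1\|^2/d)\le\delta$. Thus $|S|\tau^2/d\le\delta/(2\eta)$. By part (i), every eigenvalue $a$ of $X_SX_S^T/d$ has $\I(a)\le\delta+\delta/(2\eta)$. Finally, $0\le y_i\le|x_i^Tw|$ and $\|X^T\pi\|\le1$, so
\[
m=\pi^Ty\le\|\pi\|\,\|X_Sw\|\le\sigma_{\max}(X_S)/\sigma_{\min}(X_S).
\]
This bound tends to one as $\delta\to0$, uniformly in $(w,s)$. Now let $\eta\to0$.

\medskip\noindent\textbf{The logarithmic lower bound.}
Let $\epsilon$ be a small absolute constant and $\omega=x_1/\|x_1\|$. For $i\ge2$, write $x_i=z_i\omega+x_i'$ with $x_i'\perp\omega$. Given $x_1$, the $z_i$ and $x_i'$ are independent standard Gaussians. Define $s\sim\tau$ by $n\Phi(-s)=\epsilon d$, and let $U_j=\{i\ge2:z_i\ge s-j/\tau\}$ for integers $j\ge0$.

Below $s$, the Gaussian hazard rate is at most $2\tau$, so $\mathbb E|U_j|\le\epsilon de^{2j}$. By Chernoff bounds, w.h.p.\ $|U_j|\le2\epsilon de^{2j}$ for all $j$, and $|U_0|\ge\epsilon d/2$. Also w.h.p., the mean $\bar x=\bar z\omega+\bar x'$ of $U_0$ has $s\le\bar z\le s+1$ and $\|\bar x'\|\le2/\sqrt\epsilon$, and the matrix $(x_i')_{i\in U_0}$ has norm at most $3\sqrt d$.

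We first show that w.h.p.
\begin{equation}\label{eq:low}
\text{every wedge neuron $(w,-h)$ with $\|w-\omega\|\le\epsilon/\tau$ has $h<s-1/\tau$.}
\end{equation}
Write $w=\cos a\,\omega+\sin a\,e$, where $e\perp\omega$ is a unit vector and $0\le\tan a\le2\epsilon/\tau$. If $h\ge s-1/\tau$, then at least $d-1$ samples $i\ge2$ satisfy $z_i+\tan a\ e^Tx_i'\ge s-1/\tau$. For $j\ge2$, let $m_j$ of them lie in $U_{j+1}\setminus U_j$. These have $e^Tx_i'\ge j/(4\epsilon)$.

Conditionally on the $z_i$, apply Lemma \ref{lem:op} to the at most $de^{2j}$ vectors $x_i'$ in each such layer. W.h.p.\ only $O(\log n)$ layers are nonempty, so a union bound is allowed. We obtain
\[
\sqrt{m_j}\,j/(4\epsilon)\le(2\sqrt j+3)\sqrt{m_j}+3\sqrt d,
\]
and hence $m_j\le576\epsilon^2d/j^2$. Then $d-1\le|U_2|+\sum_jm_j=O(\epsilon d)$, which is false for small $\epsilon$. This proves \eqref{eq:low}.

Now set $v_1=1/\|x_1\|$ and
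\[
v_i=\frac{q^Tx_i+q_0}{n-1}-\frac{1[i\in U_0]}{2\tau|U_0|}\qquad(i\ge2),
\]
where $(q,q_0)$ is chosen so that $\sum_iv_i(x_i,1)=0$. The empirical second moment matrix of $(x_i,1)$ tends to the identity in operator norm. Therefore $q=-\omega/2+o(1)$ and $q_0=o(1)$. Since $v$ annihilates affine functions, $L_v(w,b)=L_v(-w,-b)$. So we need only consider wedge neurons $(w,-h)$ with $0\le h\le\tau+6$.

W.h.p., the empirical mean of $(q^Tx+q_0)(x^Tw-h)_+$ is within $o(\tau^{-2})$ of its expectation, uniformly over such $h$ and all $\|q\|,|q_0|,\|w\|\le1$. To see this, take a $\tau^{-4}$-net of the parameters, of size $e^{O(d\log\tau)}$. The summands are uniformly subexponential, so Bernstein's inequality bounds the probability of a deviation $\tau^{-3}$ by $2e^{-c'n\tau^{-6}}$, where $n=de^{\tau^2/2}$. Both means are $O(1)$-Lipschitz in the parameters because $\|X\|^2=O(n)$.

For unit $w$, the expectation is $\Phi(-h)\,q^Tw+q_0\,\mathbb E(x^Tw-h)_+$, and $\mathbb E(x^Tw-h)_+\le\Phi(-h)$. Thus
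\[
L_v(w,-h)=\Big(\omega^Tw-\frac h{\|x_1\|}\Big)_+-\frac1{2\tau|U_0|}\sum_{i\in U_0}(x_i^Tw-h)_+-\Phi(-h)\Big(\frac{\omega^Tw}2+o(1)\Big)+o(\tau^{-2}).
\]
The second and third terms have absolute values at most $\frac12+o(1)$ and $\frac14+o(1)$. So $L_v\ge-\frac34-o(1)$ always, and $L_v\le\frac34+o(1)$ if $\omega^Tw\le\frac12$. If $\omega^Tw>\frac12$, the third term is negative, and there are two cases.
\begin{itemize}
\item If $\|w-\omega\|>\epsilon/\tau$, the first term is at most $1-\epsilon^2/(2\tau^2)$.
\item Otherwise, \eqref{eq:low} gives $\bar x^Tw-h\ge(1-2\sqrt\epsilon-\epsilon^2)/\tau\ge1/(2\tau)$. By Jensen's inequality, the second term is at most $-1/(4\tau^2)$.
\end{itemize}
Hence $|L_v|\le1-\epsilon^2/(3\tau^2)$ on all wedge neurons.

Let $y$ be the indicator of the first sample. Then $v^Ty=1/\|x_1\|$, so its wedge cost, with the skip connection, is at least $(1+\epsilon^2/(3\tau^2))/\|x_1\|$. One neuron with direction $\omega$ represents $y$ at cost $1/(\|x_1\|-\max_iz_i)$. This is $(1+o(\tau^{-2}))/\|x_1\|$ when $(\log n)^3=o(d)$, which proves the bound. \qed

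\subsection{Proof of Theorem \ref{thm:aug}}

Let $\|w\|=1$. In the proof of Lemma \ref{lem:cone}, add the condition that each $x_i^Tw_k$ is zero or has the sign of $x_i^Tw$. The extreme rays of the new cone either belong to the enlarged dictionary or have $w_k=0$. The latter give constants, which are free. Every other unit vector $w_k$ lies in the closure of the sign class of $w$, so $w^Tw_k\ge1-\D(X)^2/2$. The identity $1=\sum_ka_kw^Tw_k$ proves the first claim.

The remaining estimate is standard in one-bit sensing (compare \cite{BL}). If $w$ and $w'$ have the same signs on the data, the set $\{x:x^Tw>0>x^Tw'\}$ contains no sample. Its Gaussian measure is $\angle(w,w')/(2\pi)$. By \eqref{eq:vc}, $\D(X)\le2\pi\xi^2=O((d/n)\log(n/d))$. \qed

\end{document}
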